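# Using Random Pairs to Find the Max with the Crowd

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Davidson, Khanna, Milo and Roy showed that the maximum of $n$ elements can be found with $n+o(n)$ noisy comparisons, provided that errors become rare between elements that are far apart in the sorted order. They obtained sharper bounds for linear and exponential error functions. Their proof analyzes a random comparison tree level by level.

We give a simpler proof. The algorithm repeatedly compares two random survivors and discards the loser, and it switches to majority votes when few survivors remain. One union bound gives all three cases of the theorem for any constant failure probability $\delta$, and improves the linear case from $n+O(\log\log n)$ to $n+O(1)$. A second short lemma shows that the bound $n+O(\log^2\frac1\delta)$ for the exponential case also holds uniformly in $\delta$.

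## 1. INTRODUCTION

Suppose an archive holds many undated photos of a building under construction, and an archivist wants the one in which the work is furthest along:

```
SELECT most-complete(photo)
FROM siteDB
```

The database can evaluate this query by showing pairs of photos to paid workers. A worker may confuse two photos from the same week, but will rarely confuse bare foundations with a finished roof. Perfect workers would need $n-1$ questions for $n$ photos. How many more do real workers need?

Davidson, Khanna, Milo and Roy [4] formalized this setting as the *variable error model*: two elements whose ranks differ by $\Delta$ are misordered with probability at most $1/f(\Delta)$. Their main theorem [4, Theorem 2] states that, for constant $\delta$, the maximum can be found with probability at least $1-\delta$ using

- $n+o(\frac n\delta\log\frac1\delta)$ questions for every growing $f$,
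- $n+O(\frac{\log\log n}{\delta^2}\log\frac1\delta)$ questions if $f(\Delta)=\Omega(\Delta)$, and
- $n+O(\log^2\frac1\delta)$ questions if $f(\Delta)=2^\Delta$.

Their algorithm eliminates most elements by single comparisons in a randomly seeded tree. The opponents of the maximum are winners of subtrees, so their distribution depends on earlier errors. To control them, the proof chooses a rank threshold for each level and bounds two bad events per level. It then tunes the height of the subtrees separately for each growth rate of $f$.

We instead draw a fresh random pair for every question. Whatever errors have occurred, the next opponent of the maximum is then uniform among the other survivors. All we need to know about those survivors is that their ranks are distinct.

**Contributions.**

- We prove the theorem of [4] from one counting lemma (Lemma 4.1). It replaces Proposition 4.1 and Lemmas 4.1–4.4 of that paper.
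- The same lemma removes the $\log\log n$ factor in the linear case and improves the dependence on $\delta$ there.
- We prove the exponential bound with a hidden constant independent of $\delta$. Under this stronger reading, the calculation in [4] gives only $n+O(\frac1\delta\log^2\frac1\delta)$ (see Section 4.2).

**Outline of paper.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4.1 proves the theorem for constant $\delta$, and Section 4.2 completes the uniform version. Section 5 concludes. The appendix proves the one classical subroutine that we use.

## 2. RELATED WORK

The closest work is [4]. We keep its two-phase plan: discard most elements at one question each, and run a reliable algorithm on the rest. The reliable algorithm is due to Feige, Raghavan, Peleg and Upfal [7]. What changes here is the first phase and its analysis. A journal version of [4] appeared as [5]. We have not consulted its full text, so our comparisons and statement numbers refer to [4]. We know of no proof of the theorem outside these two papers.

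Random elimination is a known process. Ben-Naim, Redner and Vazquez [3] call it *sequential dynamics*, and derive scaling laws for the rank of the winner under a constant upset probability. Adler, Cao, Karp, Peköz and Ross [1] bound winning probabilities in random knockout tournaments where player $i$ beats player $j$ with probability $v_i/(v_i+v_j)$. The procedure in Section 4.2 is classical *tree selection* [8, Section 5.2.3], which we analyze by the standard exponential moment method.

Maximum selection has also been studied when comparisons between close values are adversarial [2], and under stochastic transitivity [6]. Those papers seek an approximate maximum, whereas we seek the exact one with leading cost exactly $n$.

## 3. PRELIMINARIES

There are $n\ge2$ elements $x_1>x_2>\cdots>x_n$, whose order is unknown to the algorithm. A *question* presents two elements, and the one reported to be larger is the *winner*. Logarithms have base 2.

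**Error model.** Fix $\epsilon>0$ and an *error function* $f:\{1,2,\dots\}\to[2,\infty)$, both known to the algorithm. Whenever $x_i$ and $x_{i+\Delta}$ are compared, we assume that, conditioned on everything that has happened so far,

$$\Pr[x_{i+\Delta}\text{ wins}]\le\min\Big\{\frac12-\epsilon,\ \frac1{f(\Delta)}\Big\}.\tag{1}$$

The bound assumed in [4] is $\frac1{f(\Delta)}-\epsilon$, which implies (1).

We call $f$ *growing* if $f(\Delta)\to\infty$. This is how the hypothesis "strictly growing" is used in [4, Lemma 4.3]. Strict monotonicity alone would not suffice: a bounded $f$ allows a fixed positive error rate, and then $\Omega(n\log\frac1\delta)$ questions are necessary [7]. We do not need $f$ to be monotone.

**Conventions.** We take $0<\delta\le\frac12$; for larger $\delta$, run the algorithm with $\delta=\frac12$. Hidden constants depend only on $\epsilon$ and $f$. All bounds on the number of questions hold in the worst case. We write

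$$S(s)=\sum_{\Delta=1}^{s-1}\frac1{f(\Delta)}.$$

## 4. MAX

### 4.1 Finding Max

Like [4], we finish with the following algorithm, which uses only the bound $\frac12-\epsilon$ in (1). Its short proof is in the appendix.

**THEOREM 1.** [7] *The largest of at most $m$ elements can be found with probability at least $1-\delta$ using $O(m\log\frac1\delta)$ questions.*

The next theorem contains [4, Theorem 2]. Parts (a) and (c) are the bounds stated there. Part (b) is stronger, because $\log\frac1\delta\le\frac1\delta$.

**THEOREM 2.** *In the variable error model, $x_1$ can be found with probability at least $1-\delta$ using*

*(a) $n+o(\frac n\delta\log\frac1\delta)$ questions, if $f$ is growing;*

*(b) $n+O(\frac1\delta\log^2\frac1\delta)$ questions, if $f(\Delta)=\Omega(\Delta)$;*

*(c) $n+O(\log^2\frac1\delta)$ questions, if $f(\Delta)=2^\Delta$.*

**Our Algorithm.** The only parameter to choose is a positive integer $m$.

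> **Algorithm 1** Random-pair elimination.
>
> 1. While more than $m$ elements survive, choose a uniformly random pair of survivors, compare them once, and discard the loser.
> 2. Apply Theorem 1 to the survivors with failure probability $\delta/2$, and return its output.

**Analysis.** Every question in Step 1 discards an element, so the total number of questions is at most

$$n+O\big(m\log\tfrac1\delta\big).\tag{2}$$

It remains to choose $m$ so that Step 1 discards $x_1$ with probability at most $\delta/2$.

**LEMMA 4.1.** *Step 1 discards $x_1$ with probability at most*

$$\sum_{s=m+1}^{n}\frac{S(s)}{\binom s2}\ \le\ \frac{2S(n)}m$$

*if $f$ is nondecreasing. The bound $2S(n)/m$ holds for every $f$.*

PROOF. Condition on any history that leaves $s>m$ survivors, including $x_1$. Each pair is chosen next with probability $1/\binom s2$. The other survivors lie at distinct rank distances $\Delta_1<\cdots<\Delta_{s-1}$ from $x_1$. By (1), the next question discards $x_1$ with probability at most

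$$\frac1{\binom s2}\sum_{j=1}^{s-1}\frac1{f(\Delta_j)}.$$

This inner sum is at most $S(n)$. If $f$ is nondecreasing, it is at most $S(s)$, since $\Delta_j\ge j$. Now add over $s$, using $\sum_{s>m}1/\binom s2=\sum_{s>m}\big(\frac2{s-1}-\frac2s\big)=\frac2m$. □

PROOF OF THEOREM 2(a). Take $m=\lceil4S(n)/\delta\rceil$, so that $2S(n)/m\le\delta/2$. Since $1/f(\Delta)\to0$, we have $S(n)=o(n)$. Substitute in (2). □

PROOF OF THEOREM 2(b). For some $c>0$, condition (1) holds with the nondecreasing error function $\max\{2,c\Delta\}$, for which $S(s)=O(\log s)$. For $m\ge2$, Step 1 therefore discards $x_1$ with probability

$$O\Big(\sum_{s>m}\frac{\log s}{s^2}\Big)=O\Big(\frac{\log m}m\Big).$$

This is at most $\delta/2$ for $m=\lceil\frac C\delta\log\frac1\delta\rceil$, where $C$ is a sufficiently large constant. Substitute in (2). □

If $f(\Delta)=2^\Delta$, then $S(n)<1$, so $m=\lceil4/\delta\rceil$ gives $n+O(\frac1\delta\log\frac1\delta)$ questions. For constant $\delta$ this is the bound (c). **This completes the proof of the theorem as stated in [4], where $\delta$ is constant.**

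### 4.2 Exponential Error Functions with Small $\delta$

The proofs of (a) and (b) are already uniform in $\delta$. We now prove (c) uniformly as well.

The argument in [4] does not give this. Its Appendix A.3 passes about $\frac{n\log(2/\delta)}{\delta n}$ elements to the second phase, but simplifies that fraction to $\log(2/\delta)$. The lost factor $1/\delta$ is harmless when $\delta$ is constant. Restoring it gives $n+O(\frac1\delta\log^2\frac1\delta)$ questions.

**Our Algorithm.** Between the two steps of Algorithm 1, we shrink the $O(\frac1\delta)$ survivors to a list of $O(\log\frac1\delta)$ candidates.

We use a binary tree in which each node holds one element or is empty. To *update* an internal node, compare the elements of its two children once and store the winner. If one child is empty, copy the contents of the other without asking a question.

> **Algorithm 2** Tree selection on a set $A$ of at most $2^h$ elements, where $h\ge1$.
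>
> 1. Put the elements of $A$ at distinct leaves of a complete binary tree of height $h$.
> 2. Make $K=9h$ passes, stopping early if no elements remain. The first pass updates all internal nodes, bottom-up. Each later pass updates only the ancestors of the most recently emptied leaf, bottom-up. After each pass, add the element at the root to the list and empty its leaf.

**Analysis.** The first pass asks $|A|-1$ questions and each later pass asks at most $h$. The total is at most $|A|+9h^2$. At the end of a pass, every node whose subtree has an occupied leaf holds an element from such a leaf, and all other nodes are empty. In particular, the listed elements are distinct.

**LEMMA 4.2.** *If $f(\Delta)=2^\Delta$ and $x_1\in A$, then the list misses $x_1$ with probability at most $3\cdot2^{-h}$.*

PROOF. Give $x_i$ the weight $2^{i-1}$. When an element of weight $w$ is compared with any opponent, the expected weight of the winner, given the past, is at most $2w$. This is clear if the opponent is lighter. An opponent of weight $2^\Delta w$ wins with probability at most $2^{-\Delta}$, so it adds at most $w$ to the expectation.

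Let $v_0,\dots,v_h$ be the path from the leaf of $x_1$ to the root. If $x_1$ is still unlisted when pass $t$ begins, let $Y_{\ell,t}$ be the weight held by $v_\ell$ at the end of that pass. Otherwise let $Y_{\ell,t}=0$. Also set $Y_{\ell,0}=0$.

While $x_1$ is unlisted, $v_{\ell-1}$ is nonempty. In pass $t$, the node $v_\ell$ either keeps its element or is updated using the current element of $v_{\ell-1}$. Which of these happens is determined before the pass. Hence, for $\ell,t\ge1$,

$$\mathbb E\,Y_{\ell,t}\le\mathbb E\,Y_{\ell,t-1}+2\,\mathbb E\,Y_{\ell-1,t}.$$

Since $Y_{0,t}\le1$ and $\frac23+\frac26=1$, induction on $\ell+t$ gives $\mathbb E\,Y_{\ell,t}\le6^\ell(3/2)^t$.

If $x_1$ is never listed, then $K$ distinct other elements are, and one of them has weight at least $2^K$. In that case $\sum_{t=1}^KY_{h,t}\ge2^K$. By Markov's inequality, this has probability at most

$$2^{-K}\,6^h\sum_{t=1}^K(3/2)^t\ \le\ 3\cdot6^h(3/4)^{9h}\ \le\ 3\cdot2^{-h},$$

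because $6\cdot(3/4)^9<\frac12$. □

PROOF OF THEOREM 2(c). Let $h=\lceil\log(10/\delta)\rceil$. Run Step 1 of Algorithm 1 with $m=2^h$, and run Algorithm 2 on the set $A$ of survivors. Then apply Theorem 1 to the list with failure probability $\delta/2$.

Since $S(n)<1$, Lemmas 4.1 and 4.2 bound the total failure probability by $2\cdot2^{-h}+3\cdot2^{-h}+\delta/2\le\delta$. The number of questions is at most

$$(n-|A|)+(|A|+9h^2)+O\big(h\log\tfrac1\delta\big)=n+O\big(\log^2\tfrac1\delta\big).\qquad\square$$

## 5. CONCLUSIONS

Drawing a fresh random pair for each question reduces the theorem of Davidson, Khanna, Milo and Roy to estimating the partial sums of $1/f$. It also shows that, for fixed $\delta$, a linear error function already allows $n+O(1)$ questions. We have not determined the optimal dependence on $\delta$ in parts (b) and (c), or the slowest growth of $f$ for which $n+O(1)$ questions suffice.

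## APPENDIX

## A. OMITTED PROOFS

### A.1 Proof of Theorem 1

The argument is that of [7]. Play a knockout tournament, pairing the remaining elements in each round and giving one bye if their number is odd. Decide each match of round $i$ by the majority of $r_i$ questions, where $r_i$ is the least odd integer that is at least $\frac1{2\epsilon^2}\ln(2^i/\delta)$.

By (1), the number of wrong answers in a match, given the past, is stochastically dominated by a binomial variable with parameters $r_i$ and $\frac12-\epsilon$. By Hoeffding's inequality, the largest element loses in round $i$ with probability at most $e^{-2\epsilon^2r_i}\le\delta2^{-i}$. These probabilities sum to at most $\delta$.

Round $i$ starts with at most $\lceil m/2^{i-1}\rceil$ elements, so it has at most $m/2^{i-1}$ matches. The number of questions is therefore at most $\sum_{i\ge1}m\,2^{1-i}r_i=O(m\log\frac1\delta)$. □
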